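\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\MG}{\textsc{MGreedy}}
\newcommand{\Sm}{S_{\mathrm{m}}}
\newcommand{\Sg}{S_{\mathrm{g}}}

\title{A Short Analysis of the Modified Greedy Algorithm for Monotone
Submodular Maximization with a Knapsack Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The modified greedy algorithm for monotone submodular maximization with a
knapsack constraint returns the better of a greedy set and a single element.
Tang et al.\ proved an approximation factor of $\alpha^\bot\approx0.405$ for it
by analyzing a nonlinear program in seven variables. The larger factors found
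since then rely on a computer. We give a one-page proof of the factor
$(5\sqrt{\e}-4)/(5\sqrt{\e}+2)\approx0.414$, which implies their theorem. The
proof applies the standard greedy inequality on three consecutive intervals of
the budget and uses $x+1/(4x)\ge1$. It involves no auxiliary optimization
problem and no case analysis on the costs. One more paragraph recovers by hand
the factor $0.427$ of Feldman, Nutov and Shoham.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $V$ be a finite set, let $f\colon2^V\to\mathbb{R}$, and write
$f(v\mid S):=f(S\cup\{v\})-f(S)$ for the marginal gain of an element $v$. We
call $f$ \emph{monotone} if no marginal gain is negative, and \emph{submodular}
if $f(v\mid S)\ge f(v\mid T)$ whenever $S\subseteq T$ and $v\notin T$. For such
a function, adding the elements of any set $T$ to any set $S$ one at a time
shows that~\cite{NWF}
\begin{equation}\label{eq:sub}
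  f(T)\le f(S)+\sum_{v\in T\setminus S}f(v\mid S).
\end{equation}

Coverage~\cite{KMN}, influence in social networks~\cite{KKT} and many other
objectives have these two properties. When each element $v$ carries a cost
$c(v)\in(0,b]$ and the total cost $c(S):=\sum_{v\in S}c(v)$ is limited by a
budget $b$, we arrive at the problem
\[
  \max_{S\subseteq V}f(S)\quad\text{s.t.}\quad c(S)\le b.
\]
Throughout, $f$ is monotone and submodular with $f(\emptyset)=0$, and $\OPT$
denotes an optimal solution.

A classical method for this NP-hard problem is the modified greedy algorithm.
Wolsey's analysis~\cite{Wolsey} gives it a factor of $0.357$. Khuller et
al.~\cite{KMN} stated the factor $1-1/\sqrt{\e}\approx0.393$ for coverage
functions, but Zhang et al.~\cite{Zhang} found a gap in the argument. Tang et
al.~\cite{Tang} settled the matter by proving the larger factor
$\alpha^\bot\approx0.405$. Feldman et al.~\cite{FNS} then reached $0.427$, and
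Baliga et al.~\cite{BXB} recently determined the exact ratio, which is about
$0.42944$. Each of these last three proofs relaxes the run of the algorithm to
an optimization problem and then has to bound its optimum. The first does so by
a lengthy calculation, and the other two with a computer.

This paper proves the theorem of Tang et al.\ without such a step. We weaken one
of the known inequalities so that the logarithm of the remaining gap to the
optimum can be followed past the point where an expensive optimal element stops
fitting. The unknown costs then drop out, and a linear inequality for the
approximation ratio remains.

\section{Modified Greedy Algorithm and Its Guarantee}\label{sec:alg}

Algorithm~\ref{alg:mg}, called \MG{} in~\cite{Tang}, always examines an element
with the largest marginal gain per unit cost. It \emph{adds} the element if the
budget allows and \emph{abandons} it otherwise. At the end, the greedy set $\Sg$
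competes with the best singleton. Ties may be broken in any way.

\begin{algorithm}[ht]
\caption{\MG}\label{alg:mg}
$\Sg\gets\emptyset$ and $V'\gets V$\;
\While{$V'\neq\emptyset$}{
  remove from $V'$ an element $u$ maximizing $f(u\mid\Sg)/c(u)$\;
  \lIf{$c(\Sg)+c(u)\le b$}{$\Sg\gets\Sg\cup\{u\}$}
}
\Return{a set $\Sm$ of largest value among $\Sg$ and the singletons $\{v\}$,
$v\in V$}\;
\end{algorithm}

The main theorem of Tang et al.~\cite{Tang} states that
$f(\Sm)\ge\alpha^\bot f(\OPT)$, where $\alpha^\bot\approx0.405$ is the root in
$(0,1)$ of
\[
  \varphi(a):=(1-a)\ln(1-a)+(2-1/\e)(1-2a).
\]
We prove it in the following stronger form.

\begin{theorem}\label{thm:main}
On every instance, \MG{} satisfies $f(\Sm)\ge\alpha_0\,f(\OPT)$, where
\[
  \alpha_0:=\frac{5\sqrt{\e}-4}{5\sqrt{\e}+2}>\frac{7}{17}>\alpha^\bot .
\]
\end{theorem}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

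We cut the greedy run at one point. The part before the cut gains a fixed amount
(Corollary~\ref{cor:start}), and the part after it divides the remaining gap to
the optimum by at least $\sqrt{\e}$ (Corollary~\ref{cor:rest}).

\subsection{Notation and Definitions}\label{sec:notation}

The guarantee is trivial if $f(\OPT)=0$, so we rescale to $b=1$ and $f(\OPT)=1$.
Put $\alpha:=f(\Sm)$. Then $\Sg$ and all singletons have value at most $\alpha$.
Since $3/7\approx0.4286$ exceeds every factor that we prove, we may assume that
$\alpha\le3/7$.

The set $\OPT\setminus\Sg$ has at least two elements, as otherwise
\eqref{eq:sub} would give $1\le2\alpha$. Let $o$ and $o'$ be its two costliest
elements, with $c(o)\ge c(o')$, and define
\[
  x:=1-c(o),\qquad y:=1-c(o'),\qquad w:=1-c(o)-c(o')=x+y-1 .
\]
Then
\[
  0<w<x\le y<c(\Sg)\le1 .
\]
Here $w>0$ because $\OPT=\{o,o'\}$ would again give $1\le2\alpha$, and
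$y<c(\Sg)$ because $o'$ was abandoned.

Let $u_1,u_2,\dotsc$ be the elements of $\Sg$ in the order of addition, and let
$S_i:=\{u_1,\dotsc,u_i\}$. Define $F\colon[0,c(\Sg)]\to[0,\alpha]$ by linear
interpolation of the points $(c(S_i),f(S_i))$. Thus $F$ is continuous and
nondecreasing, $F(0)=0$, and
\[
  F'(t)=\frac{f(u_{i+1}\mid S_i)}{c(u_{i+1})}
  \qquad\text{for }c(S_i)<t<c(S_{i+1}).
\]
Statements about $F'$ always exclude the finitely many breakpoints.

\subsection{Main Proof}

We begin with the usual greedy inequality, with a part $R$ of the optimum set
aside. It is known (see \cite[Lemma~4]{FNS} and \cite[Lemma~5]{BXB}), and we
include its proof.

\begin{lemma}\label{lem:slope}
Let $0<t<c(\Sg)$ and $R\subseteq\OPT$. If every element of
$\OPT\setminus(\Sg\cup R)$ costs at most $1-t$, then
\[
  \big(1-c(R)\big)F'(t)\ge1-|R|\,\alpha-F(t).
\]
\end{lemma}

\begin{proof}
Let $c(S_i)<t<c(S_{i+1})$. An element $v\in\OPT\setminus(S_i\cup R)$ either
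belongs to $\Sg$ or satisfies $c(S_i)+c(v)<1$. So it has not been abandoned when
$u_{i+1}$ is chosen, and the greedy rule gives $f(v\mid S_i)\le c(v)F'(t)$.
These elements cost at most $1-c(R)$ in total. Each $v\in R$ has
$f(v\mid S_i)\le f(\{v\})\le\alpha$. Hence, by \eqref{eq:sub},
\[
  1\le f(S_i)+\sum_{v\in\OPT\setminus S_i}f(v\mid S_i)
   \le F(t)+|R|\,\alpha+\big(1-c(R)\big)F'(t).\qedhere
\]
\end{proof}

Taking $R=\{o,o'\}$, $R=\emptyset$ and $R=\{o\}$ in turn, we get
\begin{align}
  wF'(t)&\ge1-2\alpha-F(t) &&\text{for }0<t<y,\label{eq:two}\\
  F'(t)&\ge1-F(t) &&\text{for }0<t<x,\label{eq:zero}\\
  xF'(t)&\ge1-\alpha-F(t)\ge\tfrac14\big(1-F(t)\big)
    &&\text{for }0<t<y.\label{eq:one}
\end{align}
The last step in \eqref{eq:one} holds because $\alpha\le3/7$ implies
$\alpha\le\frac34(1-\alpha)\le\frac34(1-F(t))$.

\begin{corollary}\label{cor:start}
$F(w/4)\ge(1-2\alpha)/5$.
\end{corollary}

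\begin{proof}
By \eqref{eq:two} and the monotonicity of $F$, the slope of $F$ on $(0,w/4)$ is
at least $(1-2\alpha-F(w/4))/w$. Therefore $4F(w/4)\ge1-2\alpha-F(w/4)$.
\end{proof}

\begin{corollary}\label{cor:rest}
$1-F(w/4)\ge\sqrt{\e}\,(1-\alpha)$.
\end{corollary}

\begin{proof}
Let $0\le s\le x$. Apply \eqref{eq:zero} on $(s,x)$ and \eqref{eq:one} on
$(x,y)$. Since $F(y)\le\alpha$ and $y=1+w-x$,
\begin{equation}\label{eq:key}
  \ln\frac{1-F(s)}{1-\alpha}
  \ge\int_s^y\frac{F'(t)}{1-F(t)}\,\mathrm{d}t
  \ge x-s+\frac{y-x}{4x}
  =\Big(x+\frac1{4x}\Big)+\Big(\frac{w}{4x}-s\Big)-\frac12 .
\end{equation}
The first bracket is at least $1$ by the AM--GM inequality. For $s=w/4$ the
second bracket is nonnegative, as $x\le1$. So the logarithm is at least $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The two corollaries give
\[
  \sqrt{\e}\,(1-\alpha)\le1-\frac{1-2\alpha}{5},
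\]
which rearranges to $\alpha\ge\alpha_0$.

To compare the constants, we use $1.64<\sqrt{\e}<1.7$. The lower bound gives
$\alpha_0>4.2/10.2=7/17$. The upper bound gives $\ln1.7>1/2$ and $2-1/\e<5/3$,
so
\[
  17\,\varphi(7/17)=-10\ln1.7+3(2-1/\e)<-5+5=0 .
\]
As $\varphi$ is convex and has a negative limit at $1$, it is negative on
$[7/17,1)$. Hence $\alpha^\bot<7/17$.
\end{proof}

\subsection{Discussion}

The simplification comes from the second inequality in \eqref{eq:one}. Without
it, \eqref{eq:zero} and \eqref{eq:one} measure progress toward two different
targets, $1$ and $1-\alpha$. Chaining them then produces nested exponential
terms that must be minimized over $x$ and $y$. With it, both inequalities bound
the derivative of the same function $-\ln(1-F)$, and their contributions add. A
small $x$ shortens the interval on which \eqref{eq:zero} applies, but it raises
the rate $1/(4x)$ afterwards. The AM--GM inequality balances these effects and
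eliminates $x$. The surplus $w/(4x)$ in \eqref{eq:key} pays for an initial
interval of length $w/4$. Because this length is proportional to $w$, the gain
supplied there by \eqref{eq:two} does not depend on $w$.

\section{Further Discussions}\label{sec:further}

Other choices of the cut $s$ in \eqref{eq:key} yield two more factors from the
literature. Neither is needed for Theorem~\ref{thm:main}.

\subsection{Analysis of the Factor $1-1/\sqrt{\e}$}

With $s=0$, inequality \eqref{eq:key} gives $-\ln(1-\alpha)\ge1/2$, that is,
$\alpha\ge1-1/\sqrt{\e}$. This is the factor stated by Khuller et
al.~\cite{KMN}, and it does not require \eqref{eq:two}. In our notation, the gap
in their argument (see \cite{Zhang,Tang}) is that it needs \eqref{eq:zero} up to
$t=1/2$, whereas $x$ may be smaller. Inequality \eqref{eq:one} makes up the
difference.

\subsection{Analysis of the Factor $0.427$}

A later cut gives a proof by hand of the bound of Feldman et al.~\cite{FNS}.

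\begin{theorem}\label{thm:refined}
On every instance, \MG{} satisfies $f(\Sm)\ge0.427\,f(\OPT)$.
\end{theorem}

\begin{proof}
We keep the setting of Section~\ref{sec:notation} and put $r:=\sqrt{1+w}$. The
AM--GM inequality gives $x+(1+w)/(4x)\ge r$, so \eqref{eq:key} implies
\begin{equation}\label{eq:key2}
  \ln\frac{1-F(s)}{1-\alpha}\ge r-\frac12-s\qquad\text{for }0\le s\le x .
\end{equation}
Taking $s=0$ shows that $r\le\frac12+\ln\frac74<\frac{13}{12}$. Thus
$r-1=w/(r+1)\ge0.48w$. Now take $s=0.48w$, so that \eqref{eq:key2} gives
$1-F(s)\ge\sqrt{\e}\,(1-\alpha)$. By \eqref{eq:two}, the function
$\e^{t/w}(1-2\alpha-F(t))$ is nonincreasing on $[0,s]$, and therefore
\[
  F(s)\ge(1-\e^{-0.48})(1-2\alpha)\ge0.38\,(1-2\alpha).
\]
Combining the two bounds on $F(s)$, we obtain\footnote{The exponential series
gives $\e^{7/12}>1+\frac7{12}+\frac{49}{288}=\frac{505}{288}>\frac74$ and
$\e^{0.48}>1+0.48+0.1152+0.0184>1/0.62$. The last step uses $\sqrt{\e}>1.6487$
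and $0.427\cdot2.4087<1.0287$.}
\[
  \alpha\ge\frac{\sqrt{\e}-0.62}{\sqrt{\e}+0.76}>0.427 .\qedhere
\]
\end{proof}

\section{Related Work}\label{sec:related}

For unit costs, Nemhauser et al.~\cite{NWF} showed that the greedy set alone
attains $1-1/\e$. Feige~\cite{Feige} showed that improving this constant is
NP-hard even for coverage. For general costs, the early guarantees for \MG{}
include $0.357$ by Wolsey~\cite{Wolsey} and $(\e-1)/(2\e-1)\approx0.387$, which
follows from the work of Cohen and Katzir~\cite{CK} as observed in~\cite{FNS}.

Three analyses are closest to ours. Tang et al.~\cite{Tang} use the
interpolation $F$ and compare the greedy set with the optimum after removing
none, one or both of its first two abandoned elements. Their proof consists of
five lemmas and three corollaries. It ends with a nonlinear program in seven
variables, which is bounded in two cases with the help of three auxiliary
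functions. Feldman et al.~\cite{FNS} derive differential inequalities for $F$ by
setting aside costly optimal elements, and obtain $0.427$ by evaluating the
resulting relaxation on a grid. Kulik et al.~\cite{KSS} showed that the ratio is
at most $0.42945$, and Baliga et al.~\cite{BXB} closed the remaining gap with a
sharper relaxation, certified by interval arithmetic and branch and bound. Our
elements $o$ and $o'$ are the same as those of~\cite{BXB}, whose relaxation also
contains rate constraints with zero, one and two elements set aside.

Thus the function $F$, Lemma~\ref{lem:slope} and its three applications come
from earlier work. Our contribution is the way they are combined, namely the
weakening in \eqref{eq:one}, the estimate \eqref{eq:key}, and a cut proportional
to $w$. We have not seen this argument elsewhere. Table~\ref{tab:compare}
compares the proofs.

\begin{table}[ht]
\centering
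\caption{Proofs that \MG{} achieves a factor of at least $\alpha^\bot$.}
\label{tab:compare}
\smallskip
\begin{tabular}{llll}
\toprule
Analysis & Factor & Handling of the unknown costs & Computer\\
\midrule
Tang et al.~\cite{Tang} & $0.405$ & seven-variable nonlinear program & no\\
Feldman et al.~\cite{FNS} & $0.427$ & evaluation on a grid & yes\\
Baliga et al.~\cite{BXB} & $0.4294$ (tight) & local analysis, branch and bound & yes\\
Theorem~\ref{thm:main} & $0.414$ & AM--GM inequality & no\\
Theorem~\ref{thm:refined} & $0.427$ & AM--GM inequality & no\\
\bottomrule
\end{tabular}
\end{table}

Larger factors require a different algorithm. Augmenting each greedy prefix by
one element gives $1/2$~\cite{YZA}. The optimal factor $1-1/\e$ is reached by
enumerating triples~\cite{KMN,Sviridenko} or pairs~\cite{FNS,KSS} before the
greedy run, and Jiang et al.~\cite{Jiang} recently obtained it with $O(|V|^2)$
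value queries.

\section{Conclusion}

We have derived the factor $0.414$ for \MG{}, and with it the theorem of Tang et
al., from one greedy inequality and one use of the AM--GM inequality. The same
estimate gives $1-1/\sqrt{\e}$ and $0.427$ when the cut is moved. The argument
assumes $\alpha\le3/7$, so it does not reach the exact ratio of about $0.42944$.
We do not know a comparably short proof of that value.

\end{document}
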